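\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dm}{d_{\max}}

\title{On Optimal Control of Drawdown with Finitely Supported Returns:\\
Lookback Formula and Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of expected terminal wealth in discrete time when a percentage \emph{drawdown} limit must hold on every path. Returns are finitely supported, and several assets and proportional costs are allowed. Our first result needs no independence. It expresses the optimal value as the smallest price of an explicit \emph{lookback} claim. Up to ties, the drawdown of every optimal policy is the limit times the risk-neutral probability that the underlying index has already peaked. In complete markets, this gives the value and an optimal policy without any optimization. For i.i.d.\ returns with a positive net edge, we then prove that the optimal value is asymptotic to $b\lambda^N$ in the horizon $N$, and that the limit induces a power utility whose portfolio the optimal policy tracks in deep drawdowns. A phase transition follows. The expected log-wealth of the optimal policy grows linearly when that portfolio has positive log-growth, as it does for small limits. It stays bounded when the log-growth is negative, as it is for large limits. In complete markets, $\lambda$ and the critical limit are given by an explicit series. Finally, in the i.i.d.\ setting, constant drawdown modulation is exponentially suboptimal for all but countably many limits.
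\end{abstract}

\section{Introduction}

A \emph{drawdown limit} $\dm$ requires an account to stay above the fraction $1-\dm$ of its running maximum. \citet{hsieh2026} described all discrete-time policies that meet such a limit on every supported path. Under independent returns, he reduced the maximization of expected terminal wealth to a scalar Bellman recursion, which he solved numerically.

The recursion leaves three questions open. What is the optimal policy, with or without independence? Does its large expected return reflect growth on typical paths, or only on rare ones? And does the constant modulation of \citet{hsieh2017a}, which the computed policy resembles at short horizons, remain competitive at long ones? We address all three for finitely supported returns, a class that contains every empirical return distribution.

\subsection{Drawdown-Constrained Growth and Related Work}

The long-run problem is well understood when the running maximum is continuous; see \citet{grossman1993}, \citet{cvitanic1994} and \citet{kardaras2017}. \citet{cherny2013} show that it is equivalent to an unconstrained problem with a modified utility. For expected wealth, the modified utility is $v^{\dm}$. In the Black--Scholes model, the corresponding portfolio is $1/(1-\dm)$ times the Kelly portfolio, so its log-growth changes sign at $\dm=1/2$. High-water-mark fees induce risk aversion in a similar way \citep{panageas2009,guasoni2016}.

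In discrete time, wealth overshoots its previous maximum and this equivalence fails. \citet{klass2005} show that the continuous-time policy need not be optimal, and \citet{hernandez2023} characterize the optimal long-run rate by dynamic programming and a fixed-point argument. Our rate is also defined through a fixed point. The new content lies in its evaluation, in the exact finite-horizon solution, and in the behavior of the finite-horizon optimal policies.

Several of our tools have antecedents. Minimizing over pricing measures is the method of \citet{he1991}. Running maxima of an index appear in the representation theorem of \citet{bank2004}. The conditional probability that a last maximum is still to come is studied by \citet{nikeghbali2006}, and digital options arise as optimal policies in \citet{browne1999}. The discounted problem in Section~\ref{sec:long} is a capped variant of the dividend problem of \citet{definetti1957}.

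\subsection{Contributions}

For finitely supported returns with arbitrary temporal dependence, we prove a lookback formula for the optimal value and identify the drawdown process of every optimal policy up to ties (Theorem~\ref{thm:lookback}).

For i.i.d.\ returns with a positive net edge, we obtain the exact asymptotics of the optimal value (Theorem~\ref{thm:growth}), with an explicit equation for the rate in complete markets. We prove a turnpike theorem (Theorem~\ref{thm:turnpike}) and a criterion that decides, outside one critical case, whether the optimal policy compounds or stalls (Theorem~\ref{thm:dichotomy}). These three theorems do not require completeness.

In the same setting, we show that the best constant modulation earns an exponentially small fraction of the optimal expected wealth, except for countably many limits (Theorem~\ref{thm:constant}). An example shows that exceptional limits exist.

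\medskip
\emph{Notation.} Absolute values and inequalities of vectors are componentwise. We write $x^+=\max\{x,0\}$ and $\Delta V(k)=V(k+1)-V(k)$. For a random variable $Y$ with finitely many values, $\min Y$ and $\max Y$ are its extreme values. The letter $C$ denotes a finite constant that may change between lines and does not depend on the horizon.

\section{Preliminaries}

\subsection{Return Model and Account Dynamics}

Fix a horizon $N\ge1$ and a limit $\dm\in(0,1)$, and put $\alpha:=1-\dm$. The return $X(k)$ takes values in a finite set $\X_k\subset\mathbb R^m$, and every path in $\X_0\times\dots\times\X_{N-1}$ has positive probability. Let $\F_k:=\sigma(X(0),\dots,X(k-1))$. We call its atoms the \emph{nodes} at stage $k$. An $\F_k$-measurable control $u(k)$ drives the account by
\[
V(k+1)=V(k)+u(k)^\top X(k)-\varepsilon^\top|u(k)|,\qquad V(0)=1,
\]
where $\varepsilon\in\mathbb R^m_+$ is the vector of cost rates. As in \citet{hsieh2026}, we assume that every $u\neq0$ has $u^\top x-\varepsilon^\top|u|<0$ for some $x\in\X_k$. The running maximum and the drawdown are
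\[
W(k):=\max_{j\le k}V(j),\qquad d(k):=1-V(k)/W(k).
\]
A policy is \emph{safe} if $d(k)\le\dm$ at every stage on every path.

\begin{problem}[Optimal Drawdown-Safe Control]\label{prob}
Maximize $\E[V(N)]$ over all safe causal policies. The optimal value is denoted by $a_N$.
\end{problem}

The market is \emph{complete} if $\varepsilon=0$ and each $\X_k$ consists of $m+1$ affinely independent points. Binomial models are an example. Completeness places no restriction on the dependence between stages.

\subsection{Normalized Cushion and Bellman Recursion}

The \emph{normalized cushion} is $c(k):=1-d(k)/\dm$, so that $V(k)=W(k)(\alpha+\dm c(k))$. By the factorization theorem of \citet{hsieh2026}, the safe actions are exactly $u(k)=(V(k)-\alpha W(k))\gamma$, where the \emph{multiplier}
\[
Y=1+\gamma^\top X(k)-\varepsilon^\top|\gamma|
\]
is nonnegative on $\X_k$. Under this action,
\begin{equation}\label{eq:dyn}
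c(k+1)=\min\{1,c(k)Y\},\qquad W(k+1)=W(k)\bigl(1+\dm(c(k)Y-1)^+\bigr).
\end{equation}
The set $\Y_k$ of nonnegative multipliers, viewed as functions on $\X_k$, is compact. Convexity and positive homogeneity of the cost give two further properties:
\begin{itemize}
\item[(P1)] every convex combination of members of $\Y_k$ is dominated by a member of $\Y_k$;
\item[(P2)] if $Y\in\Y_k$, $t\ge0$ and $1+t(Y-1)\ge0$, then $1+t(Y-1)\in\Y_k$.
\end{itemize}

With $n=N-k$ stages to go, the optimal conditional expected terminal value is $W(k)F_n(c(k))$, where $F_0(c)=\alpha+\dm c$ and
\begin{equation}\label{eq:bellman}
F_n(c)=
\begin{cases}
\max_{Y\in\Y_k}\E[F_{n-1}(cY)\mid\F_k], & 0\le c\le1,\\
(\alpha+\dm c)F_n(1), & c\ge1.
\end{cases}
\end{equation}
This is the recursion of \citet{hsieh2026} in the variable $c$, except that $F_n$ may also depend on the node. A policy is optimal if and only if it selects a maximizer at every node.

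Each $F_n$ is strictly increasing. Indeed, for $c<c'\le1$, the multiplier $Y'=1+(c/c')(Y-1)$ satisfies $c'Y'=cY+c'-c$, and the claim follows by induction.

\section{Lookback Solution of the Finite-Horizon Problem}

\subsection{Pricing Measures and the Lookback Index}

Let $\mathcal Q$ be the set of probability measures $\Q$ that charge every path and satisfy $|\E_\Q[X(k)\mid\F_k]|\le\varepsilon$ for all $k$. Every account value is a supermartingale under each $\Q\in\mathcal Q$. In a complete market, $\mathcal Q$ has one element, and every $\Q$-martingale starting at $1$ is an account value.

\begin{definition}[Lookback Index]
For $\Q\in\mathcal Q$, let $L(k)$ be the density of $\Pb$ with respect to $\Q$ on $\F_k$. Set $A(N)=I(N)=L(N)$. For $k=N-1,\dots,0$, let the \emph{index} $I(k)$ be the largest value of $A(k+1)$ over the successors of the current node, and let
\begin{equation}\label{eq:index}
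A(k):=\alpha L(k)+\dm\,\E_\Q\Bigl[\max_{k\le j\le N}I(j)\Bigm|\F_k\Bigr].
\end{equation}
We write $A^\Q:=A(0)$, $\overleftarrow I(k):=\max_{j\le k}I(j)$ and $\overrightarrow I(k):=\max_{j\ge k}I(j)$.
\end{definition}

Thus $A^\Q$ is the price of $\alpha$ units of cash and $\dm$ lookback options on the index. Let $\mathcal V$ be the set of adapted processes with $V(0)=1$ and $V(k)\ge\alpha V(j)$ for all $j\le k\le N$. The processes $W$ and $c$ are defined for every $V\in\mathcal V$.

\begin{lemma}[Extremal Drawdown-Safe Martingales]\label{lem:mart}
Let $\Q\in\mathcal Q$. Every $\Q$-supermartingale $V\in\mathcal V$ satisfies $\E[V(N)]\le A^\Q$. Equality holds if and only if $V$ is a $\Q$-martingale and, on every path and for every $k<N$,
\begin{itemize}
\item[(i)] $\Delta W(k)>0$ only if $A(k+1)=\overleftarrow I(k)$;
\item[(ii)] $\Delta\overleftarrow I(k)>0$ only if $V(k+1)=W(k+1)$;
\item[(iii)] $I(N)<\overleftarrow I(N)$ only if $V(N)=\alpha W(N)$.
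\end{itemize}
Equality is attained as follows. Put
\[
q(k):=\Q\bigl(\overrightarrow I(k)=\overleftarrow I(N)\bigm|\F_k\bigr),\qquad
s(k):=q(k)-\E_\Q[q(k+1)\mid\F_k],
\]
let $G_k:=\{A(k+1)=I(k)\}$, and define $V(0)=1$ and
\begin{equation}\label{eq:optimal}
V(k+1)=W(k)\Bigl(\alpha+\dm\,q(k+1)+\dm\,s(k)\frac{\mathbf 1_{G_k}}{\Q(G_k\mid\F_k)}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We first show by backward induction that $A(k)\le I(k)$. This holds at $k=N$. Suppose that it holds at $k+1$, and let $y\ge I(k)$ be $\F_k$-measurable. Both $y$ and $\overrightarrow I(k+1)$ are at least $A(k+1)$, so their maximum is at most $y+\overrightarrow I(k+1)-A(k+1)$. Since \eqref{eq:index} also holds at stage $N$, we obtain
\begin{equation}\label{eq:key}
A(k+1)\le\alpha L(k+1)+\dm\E_\Q\bigl[\max\{y,\overrightarrow I(k+1)\}\bigm|\F_{k+1}\bigr]
\le\alpha A(k+1)+\dm y\le y.
\end{equation}
Taking $y=I(k)$ and conditioning on $\F_k$ gives $A(k)\le I(k)$.

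Now define the $\Q$-martingale
\[
Z(k):=\E_\Q[\alpha L(N)+\dm\overleftarrow I(N)\mid\F_k],\qquad Z(0)=A^\Q.
\]
Taking $y=\overleftarrow I(k)$ in \eqref{eq:key} shows that $Z(k+1)\le\overleftarrow I(k)$, with equality if and only if $A(k+1)=\overleftarrow I(k)$.

For $V\in\mathcal V$, put $U:=WZ-\overleftarrow I\,(W-V)$. Direct expansion gives
\begin{align*}
\Delta U(k)={}&W(k)\Delta Z(k)+\overleftarrow I(k)\Delta V(k)\\
&-\bigl(\overleftarrow I(k)-Z(k+1)\bigr)\Delta W(k)-\bigl(W(k+1)-V(k+1)\bigr)\Delta\overleftarrow I(k),\\
U(N)={}&L(N)V(N)+\bigl(\overleftarrow I(N)-I(N)\bigr)\bigl(V(N)-\alpha W(N)\bigr).
\end{align*}
Under $\Q$, the first term of $\Delta U(k)$ has conditional mean zero and the second has nonpositive conditional mean. The two subtracted products and the last product in $U(N)$ are nonnegative. Hence
\[
\E[V(N)]=\E_\Q[L(N)V(N)]\le\E_\Q[U(N)]\le U(0)=A^\Q.
\]
Since $\overleftarrow I>0$ and $\Q$ charges every path, equality is equivalent to the stated conditions.

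It remains to check \eqref{eq:optimal}. The events defining $q(k)$ decrease in $k$. Thus $s(k)\ge0$, and $s(k)>0$ requires $I(k)=\overleftarrow I(k)$. Also, $q(k)=1$ whenever $I(k)=\overleftarrow I(k)$. On $G_k\cap\{s(k)>0\}$ we therefore have $I(k+1)\ge A(k+1)=\overleftarrow I(k)$ and $q(k+1)=1$. Off this event, $V(k+1)\le W(k)$.

By induction, $V(k)=W(k)(\alpha+\dm q(k))$ for all $k$. So $V$ is a $\Q$-martingale in $\mathcal V$ that satisfies (i). Conditions (ii) and (iii) hold because $q(k+1)=1$ when $\Delta\overleftarrow I(k)>0$, and $q(N)=0$ when $I(N)<\overleftarrow I(N)$.
\end{proof}

\subsection{Optimal Value and Optimal Drawdown}

\begin{theorem}[Lookback Formula]\label{thm:lookback}
The optimal value of Problem~\ref{prob} is
\begin{equation}\label{eq:lookback}
a_N=\min_{\Q\in\mathcal Q}A^\Q
=1-\dm+\dm\min_{\Q\in\mathcal Q}\E_\Q\Bigl[\max_{0\le k\le N}I(k)\Bigr],
\end{equation}
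where $I$ is the index of $\Q$. For every minimizer $\Q$, every optimal policy and $1\le k\le N$,
\begin{equation}\label{eq:ddprob}
\Q\bigl(\overrightarrow I(k)<\overleftarrow I(k-1)\bigm|\F_k\bigr)
\le\frac{d(k)}{\dm}\le
\Q\bigl(\overrightarrow I(k)\le\overleftarrow I(k-1)\bigm|\F_k\bigr).
\end{equation}
In a complete market, \eqref{eq:optimal} is the account value of an optimal policy.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:mart} gives $a_N\le A^\Q$ for every $\Q\in\mathcal Q$. For the converse, consider the linear program that maximizes $\E[V(N)]$ over $V\in\mathcal V$ and adapted $u_1,u_2\ge0$, subject to
\[
R(k):=\Delta V(k)-(u_1(k)-u_2(k))^\top X(k)+\varepsilon^\top(u_1(k)+u_2(k))\le0.
\]
Every safe policy is feasible. At any feasible point, $u_1(k)-u_2(k)$ is a safe action at the state $(V(k),W(k))$, and it leads to an account value of at least $V(k+1)$. Since the functions $F_n$ are increasing, $W(k)F_{N-k}(c(k))$ is a $\Pb$-supermartingale. The program therefore has value $a_N$.

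Linear programming duality provides $\F_{k+1}$-measurable variables $\zeta(k)\ge0$ such that
\begin{equation}\label{eq:lagr}
\E\Bigl[V(N)-\sum_{k<N}\zeta(k)R(k)\Bigr]\le a_N
\quad\text{for all }V\in\mathcal V\text{ and }u_1,u_2\ge0.
\end{equation}
Letting $u_1$ or $u_2$ grow shows that $|\E[\zeta(k)X(k)\mid\F_k]|\le\varepsilon\,\E[\zeta(k)\mid\F_k]$.

Suppose that $\zeta(k)$ vanishes at some node. Follow an optimal policy, add cash at that node, and continue optimally. The sum in \eqref{eq:lagr} is then zero, while $\E[V(N)]>a_N$ because $F_{N-k-1}$ is strictly increasing. Hence $\zeta(k)>0$ everywhere, and the one-step densities $\zeta(k)/\E[\zeta(k)\mid\F_k]$ define a measure $\Q\in\mathcal Q$. Applying \eqref{eq:lagr} to the $\Q$-martingale \eqref{eq:optimal} with $u_1=u_2=0$ gives $A^\Q\le a_N$. This proves \eqref{eq:lookback} and the assertion on complete markets.

For a minimizer $\Q$, every optimal account value is a $\Q$-martingale satisfying (i)--(iii). Let $\sigma$ be the first $j\ge k$ with $I(j)>\overleftarrow I(k-1)$. If $\sigma$ exists, then $V(\sigma)\ge W(k)$ by (ii). Otherwise, $V(N)\ge\alpha W(k)$. Optional stopping gives $c(k)\ge\Q(\sigma\text{ exists}\mid\F_k)$, which is the right inequality in \eqref{eq:ddprob}.

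Next, let $\sigma'$ be the first $j\ge k$ with $I(j)\ge\overleftarrow I(k-1)$. At each stage $j\in[k,N)$ before $\sigma'$, we have $A(j+1)\le I(j)<\overleftarrow I(j)$, so $\Delta W(j)=0$ by (i). Thus $V(\sigma')\le W(k)$ if $\sigma'$ exists. Otherwise, $V(N)=\alpha W(k)$ by (iii). Optional stopping gives the left inequality.
\end{proof}

\begin{corollary}[Scalar Lookback Recursion]\label{cor:scalar}
In a complete market with i.i.d.\ returns, let $\bar\ell:=\max L(1)$. Then $a_0=1$ and
\begin{equation}\label{eq:scalar}
a_N=1-\dm+\dm\,\bar\ell\;\E_\Q\Bigl[\max_{0\le k<N}L(k)\,a_{N-1-k}\Bigr].
\end{equation}
\end{corollary}

\begin{proof}
Here $L(k)$ is a product of i.i.d.\ factors. Backward induction gives $A(k)=L(k)a_{N-k}$ and $I(k)=\bar\ell L(k)a_{N-1-k}$ for $k<N$. The term $I(N)\le I(N-1)$ can be dropped from the maximum.
\end{proof}

\section{Long-Horizon Behavior of the Optimal Policy}\label{sec:long}

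From now on, returns are i.i.d.\ with finite support $\X$ and multiplier set $\Y$. Let $\pi_0>0$ be the smallest probability of a point of $\X$, and let $\bar y:=\max_{Y\in\Y}\max Y$. Define
\[
\Lambda(\theta):=\max_{Y\in\Y}\E[Y^\theta],\qquad 0<\theta\le1.
\]
We assume a \emph{positive net edge}, meaning that $\Lambda(1)>1$. Otherwise, holding cash is optimal.

By (P2), $\Lambda(\theta)>1$ for all $\theta$. The function $\Lambda$ is continuous and tends to $1$ as $\theta\downarrow0$. It is strictly increasing, because $\Lambda(\theta')\ge\Lambda(\theta)^{\theta'/\theta}$ for $\theta'>\theta$. For $\theta<1$, the maximizer $Y_\theta$ is unique by (P1) and strictly positive by (P2). We call it the \emph{power portfolio}. Its first-order conditions are
\begin{equation}\label{eq:foc}
\E[Y_\theta^{\theta-1}Y]\le\Lambda(\theta)\quad(Y\in\Y),\qquad
\E[Y_\theta^{\theta-1}(Y_\theta-1)]=0.
\end{equation}
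In particular, $\min Y_\theta<1<\max Y_\theta$. We call $Y_\theta$ \emph{lattice} if all its values are integer powers of a single number.

\subsection{Exact Growth of the Optimal Value}

For continuous $f$ on $[0,1]$, put $\bar f(c):=f(\min\{c,1\})+(c-1)^+$. For $1<\rho\le\Lambda(1)$, the map
\[
(T_\rho f)(c):=\rho^{-1}\max_{Y\in\Y}\E[\bar f(cY)]
\]
is a monotone contraction. Its fixed point is
\begin{equation}\label{eq:dividend}
\varphi_\rho(c)=\max\E\Bigl[\sum_{k\ge0}\rho^{-k-1}\bigl(c(k)Y(k)-1\bigr)^+\Bigr],
\end{equation}
where $c(k)$ follows \eqref{eq:dyn} from $c(0)=c$, and the maximum is over causal choices of multipliers. This problem does not involve $\dm$.

\begin{lemma}[Power Bounds]\label{lem:power}
The function $\bar\varphi_\rho$ is increasing and concave on $[0,\infty)$. If $\rho=\Lambda(\theta)$ with $\theta<1$ and $\kappa:=(\max Y_\theta)^{1-\theta}$, then
\[
c^\theta/\theta\le\varphi_\rho(c)\le\kappa c^\theta/\theta,\qquad 0\le c\le1.
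\]
The lower bound is strict at $c=1$, and it holds for $\bar\varphi_\rho$ on all of $[0,\infty)$.
\end{lemma}

\begin{proof}
Suppose that $f$ is concave and $f(c)-c$ is nondecreasing. Then $\bar f$ is increasing and concave, so $T_\rho f$ is concave by (P1). Investing an extra cushion $\delta$ in a multiplier with mean $\Lambda(1)$ gives $T_\rho f(c+\delta)\ge T_\rho f(c)+\delta\Lambda(1)/\rho$, again by (P1). Both properties are thus preserved by $T_\rho$ and pass to its fixed point.

For $f(c)=c^\theta/\theta$, we have $\bar f(c)\ge c^\theta/\theta$, strictly when $c>1$. Choosing $Y=Y_\theta$ gives $T_\rho f\ge f$, strictly at $c=1$. This proves the lower bound.

For $f(c)=\kappa c^\theta/\theta$, the tangent to $\kappa x^\theta/\theta$ at any point of $(0,\max Y_\theta]$ has slope at least $1$. It therefore dominates $\bar f$. Using the tangent at $cY_\theta$ and \eqref{eq:foc},
\[
\E[\bar f(cY)]\le\kappa c^\theta\,\E\bigl[Y_\theta^\theta/\theta+Y_\theta^{\theta-1}(Y-Y_\theta)\bigr]\le\rho f(c).
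\]
Hence $T_\rho f\le f$, which proves the upper bound.
\end{proof}

\begin{theorem}[Exact Growth of the Optimal Value]\label{thm:growth}
There are unique numbers $\lambda\in(1,\Lambda(1))$ and $p\in(0,1)$ such that
\[
\dm\,\varphi_\lambda(1)=1,\qquad \Lambda(p)=\lambda.
\]
Both increase strictly with $\dm$, and $\lambda\to1$ as $\dm\downarrow0$. Moreover,
\begin{equation}\label{eq:pbounds}
p\,(\max Y_p)^{p-1}\le\dm<p,
\end{equation}
and $a_N/\lambda^N$ converges to a limit $b\in(0,\infty)$. More precisely, with $\Psi:=\dm\bar\varphi_\lambda$, there are numbers $\delta_n\to0$ such that
\begin{equation}\label{eq:conv}
|\lambda^{-n}F_n(c)-b\Psi(c)|\le\delta_n\Psi(c)+C\lambda^{-n/2}\qquad\text{for all }c\ge0.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:dividend}, $\varphi_\rho(1)$ is finite, continuous and strictly decreasing in $\rho$. At $\rho=\Lambda(1)$, the fixed point is $\varphi_\rho(c)=c$. At $\rho=\Lambda(\dm)$, Lemma~\ref{lem:power} gives $\varphi_\rho(1)>1/\dm$. This yields $\lambda$ and $p$ and their dependence on $\dm$. The same lemma with $\theta=p$ gives \eqref{eq:pbounds}.

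By the choice of $\lambda$,
\begin{equation}\label{eq:eigen}
\lambda\Psi(c)=\max_{Y\in\Y}\E[\Psi(cY)]\quad(c\le1),\qquad \Psi(c)=\alpha+\dm c\quad(c\ge1).
\end{equation}
Start a safe policy from $W(0)=1$ and $c(0)=c\le1$. Let $\tau$ be the first stage with $W(\tau)>1$, and put
\[
w_j:=\lambda^{-j}\E[W(j);\tau=j]\le\bar y\lambda^{-j},\qquad b_n:=a_n/\lambda^n.
\]
Iterating \eqref{eq:eigen} and \eqref{eq:bellman} up to $\tau$ gives
\begin{equation}\label{eq:renewal}
\Psi(c)=\max\sum_{j\ge1}w_j,\qquad
\lambda^{-n}F_n(c)=\max\Bigl\{\sum_{j=1}^nw_jb_{n-j}+\lambda^{-n}\E[V(n);\tau>n]\Bigr\},
\end{equation}
with both maxima over policies. The last expectation lies in $[0,1]$. At $c=1$, it follows that $b_n\le\max_{j<n}b_j+\lambda^{-n}$, so $b_n\le\lambda/(\lambda-1)$.

Take weights $w_j$ that attain $\Psi(1)=1$. They form a probability distribution with finite mean $\mu$. Also $w_1>0$, since a multiplier $Y\le1$ cannot attain \eqref{eq:eigen} at $c=1$. By \eqref{eq:renewal},
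\[
e_n:=b_n-\sum_{j=1}^nw_jb_{n-j}\ge0,\qquad e_0=1.
\]
Hence $b_n=\sum_{i\le n}e_ir_{n-i}$, where $(r_n)$ is the renewal sequence of $(w_j)$. The renewal theorem for aperiodic distributions \citep[Ch.~XIII]{feller1968} gives $r_n\to1/\mu$. Since $b_n$ is bounded, Fatou's lemma shows that $\sum e_i<\infty$. Dominated convergence then gives $b_n\to b:=\mu^{-1}\sum e_i>0$.

Finally, let $\delta_n:=\sup_{i\ge n/2}|b_i-b|$. Splitting the sums in \eqref{eq:renewal} at $j=n/2$ proves \eqref{eq:conv} for $c\le1$. For $c\ge1$, it follows from $F_n(c)=a_n\Psi(c)$.
\end{proof}

We call $p$ the \emph{induced exponent}. By \eqref{eq:pbounds}, it always exceeds its continuous-time value $\dm$.

\begin{corollary}[Explicit Rate in Complete Markets]\label{cor:rate}
In a complete market, $\lambda$ is the unique solution in $(1,\bar\ell)$ of
\begin{equation}\label{eq:rate}
\dm=\frac{\lambda}{\bar\ell\;\E_\Q[\sup_{n\ge0}\lambda^{-n}L(n)]}
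=\frac{\lambda}{\bar\ell}\exp\Bigl(-\sum_{n\ge1}\frac1n\E_\Q\bigl[(\lambda^{-n}L(n)-1)^+\bigr]\Bigr).
\end{equation}
\end{corollary}

\begin{proof}
Here $\Lambda(1)=\bar\ell$. Divide \eqref{eq:scalar} by $\lambda^N$ and let $N\to\infty$. Since $\sum_n\lambda^{-n}L(n)$ is $\Q$-integrable, dominated convergence gives the first equality. The middle expression increases strictly with $\lambda$, which gives uniqueness. The second equality is the identity of \citet{spitzer1956}: a random walk with $S_0=0$ and negative drift satisfies
\[
\E\bigl[e^{\sup_nS_n}\bigr]=\exp\Bigl(\sum_{n\ge1}n^{-1}\E\bigl[(e^{S_n}-1)^+\bigr]\Bigr).\qedhere
\]
\end{proof}

\subsection{Turnpike Property}

The next theorem concerns the optimal policies of the finite-horizon problem. Its constants do not depend on the horizon or on which optimal policy is used.

\begin{theorem}[Power-Portfolio Turnpike]\label{thm:turnpike}
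Consider an optimal policy and a node at stage $k$ with $n=N-k\ge1$ and $c(k)\ge\lambda^{-n/4}$. Let $Y$ be the multiplier chosen there.
\begin{itemize}
\item[(a)] There are $y_0,\omega\in(0,1)$ and $n_0$ such that $n\ge n_0$ implies $y_0\le\min Y\le1-\omega$ and $\max Y\ge1+\omega$.
\item[(b)] There is a constant $B$ with the following property. For each $K\ge1$, there is $\delta\in(0,\lambda^{-K/4})$ such that $c(k)\le\delta$ implies, on every continuation,
\[
B^{-1}\le\frac{c(k+K)}{c(k)\prod_{t=0}^{K-1}Y_p(X(k+t))}\le B.
\]
\item[(c)] If $Y_p$ is not lattice, then $Y\to Y_p$ as $c(k)\to0$, uniformly over these nodes.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: Asymptotic scaling.} Put $\psi(s):=e^{-ps}\Psi(e^s)$ for $s\le\log\bar y$. By Lemma~\ref{lem:power}, $\psi$ is bounded. It is Lipschitz, because concavity gives $0\le c\Psi'(c)\le\Psi(c)$. Let $\widetilde\E$ denote expectation with density $Y_p^p/\lambda$, and let $\xi:=\log Y_p$. By \eqref{eq:eigen}, the function $v:=\sup\psi-\psi\ge0$ satisfies $v(s)\le\widetilde\E[v(s+\xi)]$ for $s\le0$. Therefore,
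\[
\widetilde\E\bigl[(v(s+\xi)-v(s))^2\bigr]\le\widetilde\E[v(s+\xi)^2]-v(s)^2.
\]
The integral of the right side over $[-r,0]$ is bounded in $r$, because $v$ and $\xi$ are bounded. The left side is thus integrable and uniformly continuous, so it tends to zero as $s\to-\infty$. Hence
\begin{equation}\label{eq:scaling}
\psi(s+\log y)-\psi(s)\to0\quad\text{as }s\to-\infty,\text{ for every value }y\text{ of }Y_p.
\end{equation}

\emph{Step 2: Limiting problems.} Take any sequence of nodes as in the theorem, with $n_j\to\infty$ stages to go and cushions $c_j$. The functions $\Psi(c_jx)/c_j^p$ are increasing and concave, and they lie between $(\dm/p)x^p$ and $C(x^p+x)$. Along a subsequence, they converge locally uniformly on $[0,\infty)$ to a concave function $\Phi$. Since $c_j^p\ge\lambda^{-n_j/4}$, estimate \eqref{eq:conv} gives, for each fixed $t$,
\begin{equation}\label{eq:blowup}
\frac{F_{n_j-t}(c_jx)}{b\,\lambda^{n_j-t}c_j^p}\to\Phi(x)\quad\text{locally uniformly in }x\ge0.
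\end{equation}
Any limit $Y$ of the chosen multipliers therefore maximizes $\E[\Phi(Y)]$. By \eqref{eq:eigen}, the maximum is $\lambda\Phi(1)$.

If $Y$ had a zero value, replacing it by $(1-t)Y+t$ would gain at least $\pi_0(\dm/p)t^p$ and lose at most $t\E[\Phi(Y)]$. This is an improvement for small $t$, so $\min Y>0$. Concavity gives $\lambda\Phi(1)\le\max\{1,\E[Y]\}\Phi(1)$, so $\E[Y]\ge\lambda$. Since nonzero actions can lose, $\min Y<1$. Applying (P2) with $t=1/(1-\min Y)$ now gives
\[
1-\min Y\ge(\lambda-1)/(\Lambda(1)-1).
\]
As the sequence of nodes was arbitrary, (a) follows by compactness.

\emph{Step 3: Small cushions.} Suppose now that $c_j\to0$, which forces $n_j\to\infty$. With $\kappa=(\max Y_p)^{1-p}$, Lemma~\ref{lem:power} and \eqref{eq:scaling} give
\begin{equation}\label{eq:Phi}
\frac{\dm}{p}x^p\le\Phi(x)\le\kappa\frac{\dm}{p}x^p,\qquad \Phi(xy)=y^p\Phi(x)
\end{equation}
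for all $x\ge0$ and all values $y$ of $Y_p$. If $Y_p$ is not lattice, these values generate a dense multiplicative subgroup of $(0,\infty)$. Then $\Phi(x)=\Phi(1)x^p$ and $Y=Y_p$, which proves (c).

In general, let $\sigma$ be a supergradient of $\Phi$ at $x>0$, and let $r:=(2\kappa)^{1/p}$. Comparing $\sigma$ with the chords over $[0,x]$ and $[x,rx]$ gives
\begin{equation}\label{eq:slope}
\frac{\kappa\dm}{rp}\le\sigma x^{1-p}\le\frac{\kappa\dm}{p}.
\end{equation}
By \eqref{eq:Phi}, $\sigma Y_p^{p-1}$ is a supergradient at $xY_p$. Hence, for every $Y\in\Y$,
\[
\Phi(xY)\le\Phi(xY_p)+\sigma xY_p^{p-1}(Y-Y_p).
\]
The last term has nonpositive mean by \eqref{eq:foc}. If $Y$ maximizes $\E[\Phi(xY)]$, equality must therefore hold at every outcome. Thus $\sigma Y_p^{p-1}$ is also a supergradient at $xY$. In particular $xY>0$, since $\Phi$ has infinite slope at zero.

Fix $K$. For large $j$, no new maximum can occur within $K$ stages. Pass to a subsequence along which the multipliers converge at all the finitely many nodes of these stages. The cushions divided by $c_j$ then converge to a process $x(t)$ with $x(0)=1$. By \eqref{eq:blowup}, each limiting multiplier maximizes $\E[\Phi(x(t)Y)]$.

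Start from a supergradient $\sigma_0$ at $1$. The preceding argument, applied $K$ times, shows that $\sigma_0\Pi^{p-1}$ is a supergradient at $x(K)$, where $\Pi$ is the product in (b). By \eqref{eq:slope}, $(x(K)/\Pi)^{1-p}\in[1/r,r]$. Compactness gives (b) with $B=2r^{1/(1-p)}$, which does not depend on $K$.
\end{proof}

\subsection{Compounding or Stalling}

The optimal expected wealth grows exponentially for every limit. The expected log-wealth of the same policy is governed by the log-growth of the induced portfolio,
\[
g:=\E[\log Y_p].
\]

\begin{theorem}[Phase Transition]\label{thm:dichotomy}
For each horizon $N$, let $V$ be the account value of any optimal policy for Problem~\ref{prob}.
\begin{itemize}
\item[(a)] If $g>0$, the policy compounds: $\liminf_{N\to\infty}N^{-1}\E[\log V(N)]>0$.
\item[(b)] If $g<0$, the policy stalls:
\[
\sup_N\E[\log W(N)]<\infty,\qquad \sup_N\sum_{k=0}^N\E[\dm-d(k)]<\infty.
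\]
In particular, $V(N)$ is bounded in probability although $\E[V(N)]\sim b\lambda^N$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose $\theta>0$ with $\E[Y_p^{-\theta}]<1$, and then $K$ with $B^\theta(\E[Y_p^{-\theta}])^K\le1/2$. Take $\delta$ from Theorem~\ref{thm:turnpike}(b). Let $N$ be large, let $k\le N/2$, and suppose that $c(k)\ge\lambda^{-N/8}$. Then
\[
\E[c(k+K)^{-\theta}\mid\F_k]\le\tfrac12c(k)^{-\theta}+(\delta y_0^K)^{-\theta}.
\]
This follows from Theorem~\ref{thm:turnpike}(b) if $c(k)\le\delta$, and from $K$ applications of Theorem~\ref{thm:turnpike}(a) otherwise.

Let $E_i$ be the event that $c(jK)\ge\lambda^{-N/8}$ for all $j<i$. By induction, $\E[c(iK)^{-\theta};E_i]\le C$ whenever $iK\le N/2$. Markov's inequality gives $\Pb(E_i^c)\le CN\lambda^{-\theta N/8}$. It also provides a constant $\delta'>0$ such that $\Pb(c(iK)\ge\delta')\ge1/2$ for all these $i$ and all large $N$.

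From a node with $c(iK)\ge\delta'$, follow the outcomes with the largest multiplier. By Theorem~\ref{thm:turnpike}(a), the cushion reaches $1$ in a bounded number of stages. The next stage multiplies $W$ by at least $1+\dm\omega$. Thus, for a fixed multiple $H$ of $K$ and all $iH\le N/2$,
\[
\E\Bigl[\log\frac{W(iH+H)}{W(iH)}\Bigr]\ge\tfrac12\pi_0^H\log(1+\dm\omega).
\]
Summing over $i$ and using $V(N)\ge\alpha W(N)$ proves (a).

(b) Choose $\theta\in(0,1)$ with $\E[Y_p^\theta]<1$, and then $K$ with $B^\theta(\E[Y_p^\theta])^K\le1/2$. Take $\delta$ from Theorem~\ref{thm:turnpike}(b), and put
\[
f(k):=\min\{c(k),\delta\}^\theta,\qquad z_k:=\lambda^{-\theta(N-k)/4}.
\]
If $c(k)\le\delta$, then either Theorem~\ref{thm:turnpike}(b) applies, or $c(k+K)\le\bar y^K\lambda^{-(N-k)/4}$. If $c(k)>\delta$, then $f(k)$ has its largest possible value. Hence, for $k+K\le N$,
\begin{equation}\label{eq:drift}
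\E[f(k+K)\mid\F_k]\le
\begin{cases}\frac12f(k)+Cz_k,&c(k)\le\delta,\\ f(k),&c(k)>\delta.\end{cases}
\end{equation}

Choose a multiple $H$ of $K$ with $(1-\omega)^H\le\delta/2$, and let $k+H\le N$. If $c(k)\le\delta$, iterating \eqref{eq:drift} gives $\E[f(k+H)\mid\F_k]\le\frac12f(k)+Cz_k$.

If $c(k)>\delta$, follow the outcomes with the smallest multiplier for $H$ stages. This path has conditional probability at least $\pi_0^H$. If Theorem~\ref{thm:turnpike}(a) applies at all these stages, then $c(k+H)\le\delta/2$. Otherwise, one of them has $n<n_0$ or a cushion below $\lambda^{-n/4}$, and in either case $f(k+H)\le Cz_k$.

Therefore, at every node,
\[
\E[f(k+H)\mid\F_k]\le\beta f(k)+Cz_k,\qquad
\beta:=\max\bigl\{\tfrac12,\,1-\pi_0^H(1-2^{-\theta})\bigr\}<1.
\]
Summing over $k$ gives $(1-\beta)\sum_{k\le N}\E[f(k)]\le H+C\sum_{k\le N}z_k$, which is bounded in $N$. Since $c(k)\le\delta^{-\theta}f(k)$, the sum $\sum_k\E[c(k)]$ is also bounded. Finally, $\dm-d(k)=\dm c(k)$, and \eqref{eq:dyn} gives $\log W(N)\le\bar y\sum_kc(k)$.
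\end{proof}

Let $g^\star:=\max_{Y\in\Y}\E[\log Y]>0$ be the unconstrained Kelly growth rate.

\begin{corollary}[Location of the Transition]\label{cor:location}
\leavevmode
\begin{itemize}
\item[(a)] We have $g>0$ whenever $\log\lambda<g^\star$, and hence for all small $\dm$. We have $g<0$ for all $\dm$ close to $1$.
\item[(b)] If $m=1$ or the market is complete, there is $d_c\in(0,1)$ such that $g>0$ for $\dm<d_c$ and $g<0$ for $\dm>d_c$. In a complete market, $d_c$ is the right side of \eqref{eq:rate} evaluated at $\lambda=e^{g^\star}$.
\item[(c)] Let $\eta:=\max|\log Y_p|$. Then $g>0$ if $\dm\le e^{-\eta}(\frac12-\frac{\eta}{24})$, and $g<0$ if $\dm\ge\frac12+\frac{\eta}{24}$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Applying Jensen's inequality to \eqref{eq:foc} with the Kelly multiplier gives $(1-p)g\ge g^\star-\log\lambda$. As $\dm\to1$, we have $p\to1$, and every limit point of $Y_p$ maximizes $\E[Y]$. By (P2), such a maximizer has a zero value. Hence $g\to-\infty$.

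(b) If $m=1$, then $Y_p=1+t_pR$ with $t_p>0$, where $R$ is the net return per unit position in the favorable direction. The number $t_p$ is the root of $\E[R(1+tR)^{p-1}]=0$. This expression decreases strictly in $t$ and increases strictly in $p$, so $t_p$ increases strictly with $\dm$. The function $t\mapsto\E[\log(1+tR)]$ is strictly concave and vanishes at $0$, so it has at most one positive zero. Part (a) completes this case.

In a complete market, \eqref{eq:foc} identifies $Y_p^{p-1}/\lambda$ as the one-step density of $\Q$. Thus $Y_p^{1-p}=L(1)/\lambda$. Since $g^\star=\E[\log L(1)]$, we obtain $(1-p)g=g^\star-\log\lambda$, and Corollary~\ref{cor:rate} applies.

(c) With $\xi=\log Y_p$, the equality in \eqref{eq:foc} gives
\[
g=\E[\xi(1-e^{\chi})],\qquad \chi:=\bigl(p-\tfrac12\bigr)\xi+\log\frac{\sinh(\xi/2)}{\xi/2}.
\]
The logarithm lies in $[0,\xi^2/24]$. If $|p-\frac12|>\eta/24$, then $\chi$ has the sign of $(p-\frac12)\xi$, so $g$ has the sign of $\frac12-p$. By \eqref{eq:pbounds}, $\dm<p<e^\eta\dm$, and the claim follows.
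\end{proof}

\section{Comparison with Constant Modulation}

The \emph{constant-modulation} policies of \citet{hsieh2017a} use a single direction $\gamma$, and hence a single multiplier $Y\in\Y$, at all nodes. Write $V_Y$ for the resulting account value. In the following comparison, $Y$ may be tuned to the horizon.

\begin{theorem}[Exponential Suboptimality of Constant Modulation]\label{thm:constant}
If $Y_p$ is not lattice, there is $\rho\in(1,\lambda)$ such that
\[
\max_{Y\in\Y}\E[V_Y(N)]\le C\rho^N\qquad\text{for all }N.
\]
The set of limits $\dm$ for which $Y_p$ is lattice is at most countable.
\end{theorem}

\begin{proof}
Let $\varphi^Y_\rho$ be the expectation in \eqref{eq:dividend} for the constant multiplier $Y$ and $c(0)=1$. We first show that $\varphi^Y_\lambda<1/\dm$ for every $Y$. Otherwise, $Y$ is optimal in \eqref{eq:dividend}, so it attains the maximum in \eqref{eq:eigen} at every state that it reaches from $1$.

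The argument in Step~2 of Theorem~\ref{thm:turnpike}, with $\Phi=\Psi$, gives $0<\min Y<1<\max Y$. Fix $K$, and take a reachable state $c>0$ with $c\bar y^K\le1$. Iterating \eqref{eq:eigen} $K$ times and using Lemma~\ref{lem:power} gives $\lambda^K\le\kappa(\E[Y^p])^K$. As $K$ is arbitrary, $\E[Y^p]=\Lambda(p)$, and so $Y=Y_p$.

Since $Y$ is not lattice, it has values $y_-<1<y_+$ with $\log y_-/\log y_+$ irrational. The products $y_-^iy_+^j$ with integers $i,j\ge0$ are dense in $(0,\infty)$. Those below $1$ are reachable by taking the losses first. By continuity, $Y$ attains the maximum in \eqref{eq:eigen} at every $c\in[0,1]$.

Varying $t$ around $1$ in (P2) now gives, for all but countably many $c\in(0,1)$,
\[
\E[(Y-1)^+\Psi'(cY)]=\E[(1-Y)^+\Psi'(cY)].
\]
For $c$ near $1$, every value $y>1$ has $cy>1$, so the left side is constant. Each term on the right is nonincreasing in $c$ and must therefore be constant. Thus $\Psi$ is affine on a nonempty open interval $O\subset(0,1)$.

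A sum of concave functions is affine on an interval only if each summand is. Since $\lambda\Psi(c)=\E[\Psi(cY)]$, if $\Psi$ is affine near a point $c\in(0,1)$, then it is affine near $cy_-$ and $cy_+$. Every point of $(0,1)$ has the form $cy_-^iy_+^j$ with $c\in O$. Taking the losses first, we conclude that $\Psi$ is affine on $(0,1)$. This contradicts Lemma~\ref{lem:power}, because $p<1$.

Hence $\varphi_\lambda^Y<1/\dm$ on the compact set $\Y$. Since $\varphi^Y_\rho$ is jointly continuous, there is $\rho\in(1,\lambda)$ with $\varphi^Y_\rho\le1/\dm$ for all $Y$. With $\tau$ the first stage of a new maximum, and $\rho^{-\infty}=0$,
\[
\dm\varphi^Y_\rho\bigl(1-\E[\rho^{-\tau}]\bigr)=\E[\rho^{-\tau}(W(\tau)-1)].
\]
It follows that $\E[\rho^{-\tau}W(\tau)]\le1$. The argument following \eqref{eq:renewal}, with $\rho$ in place of $\lambda$, gives $\E[V_Y(N)]\le\rho^{N+1}/(\rho-1)$.

It remains to count the lattice cases. Suppose that $Y_p=e^{t\nu}$ with $t>0$ and $\nu\in\mathbb Z^{\X}$. The probability vectors $q$ on $\X$ with $|\E_q[X]|\le\varepsilon$ form a polytope, on which $\E_q[Y_p]\le1$. By \eqref{eq:foc}, the law with density $Y_p^{p-1}/\lambda$ belongs to this polytope, has full support, and gives equality. Some vertex $q$ therefore charges $\{\nu\ne0\}$ and satisfies $\E_q[e^{t\nu}]=1$.

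By strict convexity in $t$, the pair $(\nu,q)$ determines $t>0$, and hence $Y_p$. The second condition in \eqref{eq:foc} then determines $p$, since $\E[Y^{\theta-1}(Y-1)]$ increases strictly in $\theta$ for $Y\not\equiv1$. There are countably many pairs $(\nu,q)$, and the map $\dm\mapsto p$ is injective.
\end{proof}

\section{Illustrative Example}

Consider one asset that doubles or halves with equal probability, without costs. Then $\X=\{1,-\frac12\}$, the pricing probabilities are $\frac13$ and $\frac23$, and $L(1)\in\{\frac32,\frac34\}$. Recursion \eqref{eq:scalar} gives
\[
a_1=1+\tfrac12\dm,\qquad a_2=1+\tfrac34\dm+\tfrac12\dm^2.
\]

\emph{Critical limit.} Here $e^{g^\star}=3/(2\sqrt2)$. At this value of $\lambda$, we have $\lambda^{-n}L(n)=2^{S_n/2}$, where $S_n$ is a simple random walk with $\Q(\sup_nS_n\ge i)=2^{-i}$. Corollary~\ref{cor:location}(b) yields
\[
\frac1{d_c}=\sqrt2\sum_{i\ge0}2^{-i-1}2^{i/2},\qquad\text{so}\qquad d_c=\sqrt2-1\approx0.414.
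\]
Under a $40\%$ limit, the optimal expected log-wealth grows linearly. Under a $45\%$ limit, the expected wealth grows at a strictly higher exponential rate, but the median wealth is bounded in $N$.

\emph{An exceptional limit.} At $\dm=\sqrt2-1$, we have $p=\frac12$ and $Y_p\in\{2,\frac12\}$, which is lattice. Under the constant direction $\gamma=1$, the quantity $W(k)\sqrt{c(k)}$ is multiplied by $\sqrt{Y_p}$ at every stage. Hence $\E[V_{Y_p}(N)]\ge\alpha\lambda^N$, so the exceptional set in Theorem~\ref{thm:constant} cannot be omitted.

\section{Conclusion}

For finitely supported returns, the largest expected wealth under a drawdown limit is the smallest price of a lookback claim. Up to ties, the optimal drawdown is the limit times a conditional pricing probability. With i.i.d.\ returns and a positive net edge, the limit induces a power portfolio, and the sign of its log-growth decides whether the optimal policy compounds or stalls. Relaxing the limit can therefore raise expected wealth while removing growth from typical paths.

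We have not treated the critical case $g=0$ or infinite supports. We also leave open whether $g$ can change sign more than once in an incomplete market with several assets.

\end{document}
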